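\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda^{\min}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{An exponential lower bound on the order of the complete LMI hierarchy for ReLU feedback systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the complete hierarchy of linear matrix inequalities introduced by Magron, Ebihara and coauthors to find non-decaying rays of a feedback system with $n$ states and $m$ rectified linear units (ReLUs). It is indexed by an order $N$ and a degree $d$. For even $n$ and $m\ge2$, we construct an open set of systems on which the hierarchy is inexact for every $d$ and every $N\le\nu:=n(2^m-2)/m$. This is sharp up to an additive term of about $m/2$: for almost every system, the hierarchy is exact once $N>\nu+(m-1)/2$ and $2d>m$. For $n\ge7$ and $m\ge27$, we also construct an open set of exponentially stable systems whose relaxations remain feasible up to an order proportional to $n2^m/m$. Finally, the condition $2d>m$ cannot be weakened when $n\ge m\ge5$.
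\end{abstract}

\section{Introduction}
\label{sec:intro}

Quadratic constraints and linear matrix inequalities (LMIs) are standard tools for the analysis of ReLU networks and of feedback loops that contain them, see, e.g., \cite{FMP22,NHDS24}. Most of these tests are only sufficient for stability. Magron, Ebihara, Nishinaka, Peaucelle, Saeki, Yuno and Tarbouriech \cite{MEN24} certify instability instead, by searching for a trajectory $e^{\lambda t}x$ with $\lambda\ge0$. In Section~5 of that paper they build a moment-sum of squares (SOS) hierarchy for this search and prove its finite convergence for generic data.

The attraction of this hierarchy is its sparsity. The polynomials being squared are linear in the $n$ states and the $m$ ReLU outputs, and only their degree $N$ in the scalar $\lambda$ grows. Each semidefinite block therefore has at most $(N+1)(n+m)$ rows. A second index $d$ controls the degree in which the equality constraints are used. The convergence proof in \cite{MEN24} takes $N$ of the order of $n2^m$ and gives no explicit $d$. On the other hand, all the unstable examples there are settled at order at most three by a cheaper variant. This raises the question of how far the order $n2^m$ can be lowered.

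We show that, for almost every system, it can be lowered by a factor $m$, and that for even $n$ essentially nothing more is possible. Put
\begin{equation}
\label{eq:nu}
\nu=\nu(n,m):=\frac{n(2^m-2)}{m},
\end{equation}
let $m\ge2$, and take the growth rate $\lambda$ as the objective, as suggested in \cite{MEN24}.
\begin{itemize}
\item For even $n$, there is an open set of systems on which the true minimum exceeds $1$, while every relaxation with $N\le\nu$ has a value as close to $0$ as we wish (Theorem~\ref{th:lower}). A slightly weaker bound holds for odd $n\ge3$.
\item For every $n$ and almost every system, the relaxation is exact if $N>\nu+(m-1)/2$ and $2d>m$ (Theorem~\ref{th:upper}).
\item For $n\ge7$ and $m\ge27$, there is an open set of globally exponentially stable systems on which every relaxation with $N\le n2^{m-25}/m$ is feasible, although there is no ray to find (Theorem~\ref{th:stable}).
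\item For $n\ge m\ge5$, there is an open set of systems on which no relaxation with $2d\le m$ is exact, whatever its order (Theorem~\ref{th:degree}).
\end{itemize}
Since the lower bounds hold on open sets, no genericity assumption can remove them.

For the dense moment-SOS hierarchy \cite{Las01} on a finite variety, upper bounds on the order are given in \cite{Lau07,HQ21,BKM24}. Lower bounds that are linear in the number of variables are known for binary problems \cite{Gri01,Lau03}, and a univariate family with unbounded order is studied in \cite{HLM24}. These results do not determine the order of a hierarchy whose squares are linear in all variables but one. We know of no earlier lower bound for the complete hierarchy of \cite{MEN24}.

\paragraph{Outline and novelty with respect to earlier work}
Section~\ref{sec:prelim} recalls the problem, the hierarchy and the activation patterns from \cite{MEN24}. Section~\ref{sec:lower} proves the main lower bound. It turns Yarotsky's approximation of the square by tent maps \cite{Yar17} into a system with $n2^m$ invariant rays. It then exploits a linear relation among point evaluations, as Blekherman did in another setting \cite{Ble12}. Section~\ref{sec:upper} proves the matching upper bound through a new interpolation result for the eigenvectors of all activation patterns. Its proof is modelled on the Grauert--M\"ulich theorem \cite{OSS80} and on the stationarity lemma of \cite{TC23}, but uses neither. Section~\ref{sec:knap} derives the last two results from Grigoriev's knapsack functional \cite{Gri01}.

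\paragraph{Notation}
We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector, $\odot$ for the entrywise product and $\otimes$ for the Kronecker product. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean or the spectral norm. A property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space, and hence almost everywhere. The infimum of the empty set is $+\infty$.

\section{Problem setting and preliminary results}
\label{sec:prelim}

\subsection{Problem statement}

A tuple $\theta=(A,B,C,D)$ defines the system
\begin{equation}
\label{eq:sys}
\dot x=Ax+Bw,\qquad w=\Phi(Cx+Dw),\qquad x\in\R^n,\ w\in\R^m,
\end{equation}
where $\Phi$ takes the positive part of each entry. We call $\theta$ \emph{admissible} if it satisfies the standing assumptions of \cite{MEN24}, namely that $A$ is Hurwitz and $\|D\|<1$. Set
\[
\xi:=(x,w),\qquad u:=w-Cx-Dw,\qquad e:=(\lambda I-A)x-Bw.
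\]
The ReLU equation in \eqref{eq:sys} is equivalent to $w\ge0$, $u\ge0$, $w\odot u=0$. Let $G$ be the set of products of two, possibly equal, members of $\{w_1,\dots,w_m,u_1,\dots,u_m\}$. Define
\[
S:=\{(\lambda,\xi)\in\R^{1+n+m}:\ e=0,\ w\odot u=0,\ \|\xi\|=1,\ \lambda\ge0,\ g\ge0\ \ \forall g\in G\}
\]
and $\lmin:=\inf\{\lambda:(\lambda,\xi)\in S\}$. Up to the sign of $\xi$, each element of $S$ gives a non-decaying trajectory $\exp(\lambda t)x$. In particular, $S$ is empty if the system is asymptotically stable.

Let $\Pc_{k,t}$ be the space of polynomials that are homogeneous of degree $k$ in $\xi$ and have degree at most $t$ in $\lambda$, and let $V_N:=\Pc_{1,N}$. For $d\ge2$ and $N\ge1$, the relaxation of \cite[Section~5.3]{MEN24} with objective $\lambda\|\xi\|^2$ is the following program over linear functionals $L$ on $\Pc_{2d,2N+1}$:
\begin{equation}
\label{eq:relax}
\lambda_{d,N}:\ \left\{
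\begin{aligned}
\inf_L\quad & L(\lambda\|\xi\|^{2d})\\
\text{s.t.}\quad & L(\|\xi\|^{2d-2}v^2)\ge0,\quad L(\|\xi\|^{2d-4}gv^2)\ge0 && \forall v\in V_N,\ g\in G,\\
& L(\|\xi\|^{2d-2}\lambda v^2)\ge0 && \forall v\in V_{N-1},\\
& L(pe_i)=0 && \forall p\in\Pc_{2d-1,2N},\ i\in[n],\\
& L(pw_ju_j)=0 && \forall p\in\Pc_{2d-2,2N},\ j\in[m],\\
& L(\|\xi\|^{2d})=1.
\end{aligned}\right.
\end{equation}
We have taken the powers of $\|\xi\|$ from the SOS program in \cite{MEN24}, of which \eqref{eq:relax} is the dual. The SOS value is at most $\lambda_{d,N}$, so our lower bounds on $N$ and $d$ apply to it as well.

One always has $0\le\lambda_{d,N}\le\lmin$. The relaxation is \emph{exact} if $\lambda_{d,N}=\lmin$. The \emph{moment matrix} of $L$ is the bilinear form $L(\|\xi\|^{2d-2}vv')$ on $V_N$. The next lemma shows that an optimal solution of an inexact relaxation never passes the rank-one test for instability.

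\begin{lemma}
\label{le:rank}
If $L$ is feasible for \eqref{eq:relax} and its moment matrix has rank one, then its objective value is at least $\lmin$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:rank}]
Write the moment matrix as $\varphi(v)\varphi(v')$ with $\varphi$ linear, and let $\xi^*:=\varphi(\xi)$. Then $\|\xi^*\|=1$. The identities $\varphi(\lambda\xi_i)\xi_j^*=\xi_i^*\varphi(\lambda\xi_j)$ give $\varphi(\lambda\xi)=\lambda^*\xi^*$, where $\lambda^*=L(\lambda\|\xi\|^{2d})\ge0$. The equality constraints give $e=0$ and $w\odot u=0$ at $(\lambda^*,\xi^*)$. Finally $g(\xi^*)=\sum_iL(\|\xi\|^{2d-4}g\xi_i^2)\ge0$ for $g\in G$. Hence $(\lambda^*,\xi^*)\in S$.
\end{proof}

\subsection{Activation patterns}

A \emph{point of pattern} $J\subseteq[m]$ is a complex solution $(\lambda,\xi)$, with $\xi\ne0$ taken up to scaling, of
\begin{equation}
\label{eq:pattern}
e=0,\qquad u_i=0\ \ (i\in J),\qquad w_i=0\ \ (i\notin J).
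\end{equation}
We say that the ReLUs in $J$ are \emph{on} and the others are \emph{off}. No sign condition is imposed. Let $F_J$ be the $m\times m$ matrix equal to $(I-D_{JJ})^{-1}$ on $J\times J$ and to zero elsewhere. Then \eqref{eq:pattern} reads
\[
w=F_JCx,\qquad A_Jx=\lambda x,\qquad\text{where } A_J:=A+BF_JC.
\]
Let $Z$ be the set of all points and $Z^+$ the set of points with nonempty pattern. A real point is \emph{consistent} if it can be scaled so that $w+u>0$. A real point whose eigenvalue is a simple eigenvalue of $A_J$ stays real and moves continuously under small real perturbations of $\theta$. If it is consistent, it stays so.

We call $\theta$ \emph{simple} if all the $F_J$ exist and the $n2^m$ eigenvalues of the matrices $A_J$ are pairwise distinct. In that case exactly one of $w_i,u_i$ vanishes at each point, for each $i$, since otherwise two patterns would share an eigenvalue.

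A generic $\theta$ is simple and has $\xi^T\xi\ne0$ at every point. Indeed, these conditions are Zariski open. They hold for $A=\diag(1,\dots,n)$, $B_{ti}=2^i\epsilon$, $C_{it}=1$, $D=0$ and small $\epsilon>0$, because the eigenvalues are then the real numbers $t+\epsilon\sum_{i\in J}2^i+O(\epsilon^2)$.

Let $T$ be a monomial matrix, i.e., the product of a permutation matrix and an invertible diagonal matrix. Then $(\lambda,x,w)\mapsto(\lambda,x,Tw)$ maps the points of $\theta$ to those of
\begin{equation}
\label{eq:sym}
T\cdot\theta:=(A,\,BT^{-1},\,TC,\,TDT^{-1})
\end{equation}
and preserves the size of their patterns. If $T$ is diagonal with positive diagonal entries, it also preserves consistency and the dynamics of $x$. Such a \emph{rescaling} achieves $\|D\|<1$ whenever $D$ is strictly triangular.

\section{An exponential lower bound on the order}
\label{sec:lower}

The following theorem is the first main result of this paper.

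\begin{theorem}
\label{th:lower}
Let $n,m\ge2$, $n':=2\lfloor n/2\rfloor$ and $\varepsilon>0$. There is a nonempty open set of admissible systems on which $1<\lmin<\infty$ and
\[
\lambda_{d,N}\le\varepsilon\qquad\text{for all } d\ge2 \text{ and } 1\le N\le\frac{n'(2^m-1)-n}{m}.
\]
For even $n$, the bound on $N$ equals $\nu(n,m)$.
\end{theorem}

The proof needs a system in which every eigenvector of every pattern gives a true invariant ray.

\begin{lemma}
\label{le:tent}
Let $n\ge2$ be even and $m\ge1$. There is a simple admissible system whose $n2^m$ points are all real and consistent, with $\lambda>0$ on $Z^+$. Moreover, $D$ is strictly lower triangular, and $Cx$ depends only on two linear forms $a(x),b(x)$. These satisfy $|b|<a$ at every point scaled so that $w+u>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:tent}]
We first build a system with state $(a,b)$. Define the linear forms
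\[
z_1:=b,\qquad y_i:=2w_i-z_i,\qquad z_{i+1}:=a-2y_i\qquad(i\in[m]),
\]
and take $z_1,\dots,z_m$ as the ReLU inputs. If $w=\Phi(z)$, then $y_i=w_i+u_i=|z_i|$ and $z_{i+1}^2=4z_i^2+a(a-4y_i)$. For $0<\rho<1$, put
\[
h:=4^{-m}\Big(\rho^2a-\sum_{i=1}^m4^{m-i}(a-4y_i)\Big).
\]
The recursion for $z_i^2$ then gives
\begin{equation}
\label{eq:square}
4^m(b^2-ah)=z_{m+1}^2-\rho^2a^2.
\end{equation}
Let $s_*:=-1+2^{-m}$, and let $(A_0,B_0,C_0,D_0)$ be the system $\dot a=b-s_*a$, $\dot b=h-s_*b$. The vector $(1,s)$ spans an invariant ray, with rate $\eta=s-s_*$, exactly when $h=s^2$. By \eqref{eq:square}, this means $z_{m+1}=\pm\rho$.

For $a=1$, the form $z_{m+1}$ is the $m$-th iterate of the tent map $s\mapsto1-2|s|$. Cut $[-1,1]$ into $2^m$ equal intervals. Inside each of them, $z_1,\dots,z_m$ have constant nonzero signs and $z_{m+1}$ is affine with range $(-1,1)$. Each sign vector occurs once. The leftmost interval has all signs negative and midpoint $s_*$. Each pattern thus has two consistent points, at distance $\rho2^{-m}$ from the midpoint of its interval. Their rates are pairwise distinct. They equal $\pm\rho2^{-m}$ for the empty pattern and lie in $[2^{-m},2]$ for the others.

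Now let $\ell:=n/2$, $\pi(\lambda):=\prod_{t=1}^{\ell-1}(\lambda-t)$ and $\varpi(\lambda):=\prod_{t=1}^{\ell}(\lambda+t)$. Consider the equation
\begin{equation}
\label{eq:lift}
\varpi(\lambda)=K\eta\,\pi(\lambda).
\end{equation}
As $K\eta\to+\infty$, $\ell-1$ of its roots tend to $1,\dots,\ell-1$. The last one tends to $+\infty$, because the roots sum to $K\eta-\ell(\ell+1)/2$. Fix $K$ so large that \eqref{eq:lift} has $\ell$ distinct positive roots for all $\eta\ge2^{-m}$. Then fix $\rho$ so small that it has $\ell$ distinct negative roots for $\eta=\pm\rho2^{-m}$. Since $\pi$ and $\varpi$ are coprime, different values of $\eta$ give different roots, and none of these is a root of $\varpi$.

Write $K\pi/\varpi=\tilde C(\lambda I-\tilde A)^{-1}\tilde B$, where $\tilde A$ is the companion matrix of $\varpi$. Set
\[
A:=\tilde A\otimes I_2+\tilde B\tilde C\otimes A_0,\quad B:=\tilde B\otimes B_0,\quad C:=\tilde C\otimes C_0,\quad D:=D_0,
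\]
and $(a,b)^T:=(\tilde C\otimes I_2)x$. Given a point $(\eta,(1,s),w)$ of the planar system and a root $\lambda$ of \eqref{eq:lift}, let
\[
x:=\eta(\lambda I-\tilde A)^{-1}\tilde B\otimes(1,s)^T.
\]
Then $(a,b)=(1,s)$ and $Ax+Bw=(\tilde A\otimes I_2)x+\eta\tilde B\otimes(1,s)^T=\lambda x$. This yields $n$ consistent points of each pattern, with pairwise distinct eigenvalues. Those of $A=A_\emptyset$ are negative and all the others are positive. A rescaling gives $\|D\|<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $M:=n'(2^m-1)$ and $N_0:=\lfloor(M-n)/m\rfloor\ge1$. List the eigenvalues of all the $A_J$ with multiplicity. Let $U$ be the set of systems with $\|D\|<1$ such that:
\begin{itemize}
\item $M+1$ of these eigenvalues are real numbers $\lambda_0<\dots<\lambda_M$, and all the others have real part less than $\lambda_0$;
\item the corresponding points $P_0,\dots,P_M$ are consistent, and $P_0$ is the only one of them with empty pattern.
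\end{itemize}
The set $U$ is open. It is nonempty by Lemma~\ref{le:tent}; for odd $n$ we append an uncoupled state that decays fast enough. Scale each $P_i$ so that $\|\xi\|=1$ and $w+u>0$. Let $\ev_i$ be evaluation at $P_i$ on $V_{N_0-1}$, which is a nonzero functional.

The $M+1$ numbers $\dim\spn\{\ev_i,\dots,\ev_M\}$ are lower semicontinuous in $\theta$. Choose $\theta_0\in U$ at which their sum is maximal, so that each of them is constant near $\theta_0$. Using $\lambda x=Ax+Bw$, every element of $V_{N_0-1}$ reduces on $\{e=0\}$ to a combination of the $x_i$ and of the $\lambda^tw_i$ with $t<N_0$. Hence the $M+1$ functionals $\ev_i$ span a space of dimension at most $n+mN_0\le M$. There is therefore an index $j<M$ with
\[
\ev_j\in\spn\{\ev_{j+1},\dots,\ev_M\}.
\]

The change $(A,B)\mapsto(\tau A+sI,\tau B)$, with $\tau>0$, acts on the points by $\lambda\mapsto\tau\lambda+s$. It preserves $U$ and all the dimensions above. So we may assume that $\lambda_j=0$ and $\lambda_{j+1}=2$ at $\theta_0$. As the dimensions are locally constant, the relation for $\ev_j$ holds near $\theta_0$ with bounded coefficients. By the Cauchy--Schwarz inequality, there is a constant $\kappa$ such that, near $\theta_0$,
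\begin{equation}
\label{eq:dominate}
v(P_j)^2\le\kappa\sum_{i>j}v(P_i)^2\qquad\forall v\in V_{N_0-1}.
\end{equation}

Consider the systems near $\theta_0$ with $\lambda_j<0$. They form an open set, which accumulates at $\theta_0$ because we can shift $A$. They are admissible, since the rightmost eigenvalue of $A$ is $\lambda_0\le\lambda_j<0$. They satisfy $\lmin=\lambda_{j+1}>1$. Let $L$ be integration against the probability measure proportional to
\[
\delta_{P_j}+\kappa|\lambda_j|\sum_{i>j}\delta_{P_i}.
\]
The $P_i$ satisfy all the conditions defining $S$, except that $\lambda_j<0$. So only the constraint $L(\|\xi\|^{2d-2}\lambda v^2)\ge0$ needs checking. For $N\le N_0$, it follows from \eqref{eq:dominate} and from $\lambda_i>1$ for $i>j$. Thus $\lambda_{d,N}\le\kappa|\lambda_j|\sum_{i>j}\lambda_i$ for all $d$, and this is at most $\varepsilon$ close enough to $\theta_0$.
\end{proof}

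\begin{remark}
A different choice of monomials does not avoid the exponential size. Take any set of at most $n'(2^m-1)$ monomials in $(\lambda,\xi)$ that contains $x_1,\dots,x_n$ and is closed under division by $\lambda$. Its span is invariant under $\lambda\mapsto\tau\lambda+s$, so it can replace $V_{N_0-1}$ in the proof. Hence the same gap occurs for every moment relaxation that imposes $\lambda\ge0$ only through the localizing matrix indexed by this set, even if it enforces all the other constraints exactly.
\end{remark}

\section{A matching upper bound for generic systems}
\label{sec:upper}

\subsection{Interpolation on the activation patterns}

In this subsection, systems and polynomials have complex coefficients. For $N\ge-1$, let $W_N$ be the space of polynomials
\begin{equation}
\label{eq:normal}
v=p_{-1}x+\sum_{t=0}^N\lambda^tp_tw,
\end{equation}
where the $p_t$ are row vectors. Its dimension is $n+m(N+1)$, and every element of $V_N$ agrees on $\{e=0\}$ with an element of $W_N$. This dimension equals $|Z^+|=n(2^m-1)$ when $N+1=\nu$. We show that evaluation on $Z^+$ has maximal rank outside a short window around this value.

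\begin{proposition}
\label{pr:interp}
Let $n,m\ge1$ and $N\ge0$. For generic $\theta$, the following hold.
\begin{itemize}
\item[(i)] If $N<\nu-(m-1)/2$, then no nonzero element of $W_N$ vanishes on $Z^+$.
\item[(ii)] If $N\ge\lfloor\nu+(m-1)/2\rfloor$ and $Q$ is a point with empty pattern, then elements of $W_N$ take arbitrary prescribed values on $Z^+\cup\{Q\}$.
\end{itemize}
\end{proposition}

For simple $\theta$, the polynomial \eqref{eq:normal} vanishes on $Z^+$ if and only if
\[
p_{-1}+\sum_{t=0}^Np_tF_JCA_J^t=0\qquad\forall J\ne\emptyset.
\]
This is a linear system over the field $\F$ of rational functions of the entries of $\theta$. Let $R_N$ be its solution space over $\F$. For $N\ge0$, let $\Cc_N\subseteq\F^m$ be the space of the leading coefficients $p_N$ of the elements of $R_N$. Multiplying by $\lambda$ and reducing modulo $e$ shows that $\Cc_N\subseteq\Cc_{N+1}$. The key fact is that this chain cannot pause.

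\begin{lemma}
\label{le:pause}
If $\Cc_N=\Cc_{N+1}$, then $\Cc_N=0$ or $\Cc_N=\F^m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:pause}]
We first show that $\Cc_N$ does not depend on $B$ and $C$. Fix constant matrices $B',C'$ of the same sizes as $B,C$. Let $X$ be the vector field in the variables $(\theta,\lambda,x,w)$ given by $XA=0$, $X\lambda=0$, $Xw=0$ and
\[
Xx=B'w,\quad XB=(\lambda I-A)B',\quad XC=C'(\lambda I-A),\quad XD=-C'B-CB'.
\]
A direct computation gives $Xe=0$ and $Xu=-C'e$. So the flow of $X$ preserves the solution set of \eqref{eq:pattern} for every $J$. Consequently, if $v\in R_N$, then $Xv$ also vanishes on $Z^+$ for generic $\theta$.

On $\F$, the field $X$ acts as $\lambda\partial+\partial_0$. Here $\partial$ is the derivative in the direction $(0,B',C',0)$, and $\partial_0$ is a derivation of $\F$. After replacing $\lambda x$ by $Ax+Bw$, the polynomial $Xv$ becomes an element of $R_{N+1}$ with leading coefficient $\partial p_N$. Hence
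\[
\partial\Cc_N\subseteq\Cc_{N+1}=\Cc_N .
\]
Let $p$ be a row of the reduced row echelon basis of $\Cc_N$. Then $\partial p$ lies in $\Cc_N$ and vanishes in all pivot positions, so $\partial p=0$. As $B'$ and $C'$ are arbitrary, this basis depends only on $(A,D)$.

We now use the symmetry \eqref{eq:sym}. Suppose that $r:=\dim\Cc_N>0$. Let $\omega(A,D)$ be the exterior product of the basis rows, scaled so that its coordinates are polynomials without a common factor. If $v(\theta;\lambda,x,w)\in R_N$ and $T$ is a monomial matrix, then $v(T\cdot\theta;\lambda,x,Tw)\in R_N$. Therefore $\omega(A,TDT^{-1})\,{\wedge^r}T$ is proportional to $\omega(A,D)$ over $\F$. Its coordinates also have no common factor, so
\[
\omega(A,TDT^{-1})\,{\wedge^r}T=\psi(T)\,\omega(A,D)
\]
for a nonzero constant $\psi(T)$. This identity shows that $\psi$ is a group homomorphism.

Let $\zeta$ be a primitive $m$-th root of unity. The identity gives $\psi(\zeta I)=\zeta^r$. But $\zeta I$ is the commutator of $\diag(1,\zeta,\dots,\zeta^{m-1})$ and a cyclic permutation matrix, so $\psi(\zeta I)=1$. Hence $m$ divides $r$, and $r=m$.
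\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:interp}]
Put $r_t:=\dim\Cc_t$. We have $R_{-1}=0$ and $\dim R_t=\dim R_{t-1}+r_t$. The generic rank of the evaluation of $W_N$ on $Z^+$ is therefore
\[
n+\sum_{t=0}^N(m-r_t).
\]
For every simple $\theta$ and $N\ge|Z|$, evaluation on all of $Z$ is surjective, by Lagrange interpolation in $\lambda$. Hence $r_t=m$ for large $t$, and
\[
\sum_{t\ge0}(m-r_t)=|Z^+|-n=m\nu.
\]
Let $t_0$ be the first index with $r_t>0$, and $t_1$ the first with $r_t=m$. By Lemma~\ref{le:pause}, the $r_t$ with $t_0\le t<t_1$ are distinct elements of $\{1,\dots,m-1\}$. Thus
\[
mt_1-\frac{m(m-1)}2\ \le\ m\nu\ \le\ mt_0+\frac{m(m-1)}2 .
\]
In other words, $t_0\ge\nu-(m-1)/2$ and $t_1\le\nu+(m-1)/2$.

Fix a simple $\theta$ at which the ranks for $N\le|Z|$, and hence for all $N$, take their generic values. Let $R_N(\theta)\subseteq W_N$ be the kernel of evaluation on $Z^+$. Assertion (i) follows from $R_N(\theta)=0$ for $N<t_0$.

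For $N\ge t_1$, evaluation on $Z^+$ is surjective. Moreover, every vector is the leading coefficient of an element of $R_N(\theta)$, so $R_{N+1}(\theta)=R_N(\theta)+\lambda R_N(\theta)$ modulo $e$. If all the elements of $R_{t_1}(\theta)$ vanished at $Q$, then so would those of every $R_N(\theta)$. This contradicts surjectivity on $Z$ for large $N$, and (ii) follows.
\end{proof}

\subsection{Exactness of the relaxation}

\begin{theorem}
\label{th:upper}
Let $n\ge1$, $m\ge2$, $2d>m$ and $N>\nu+(m-1)/2$. For a generic admissible system, every feasible solution of \eqref{eq:relax} agrees on $\Pc_{2d,2N}$ with a probability measure on $S$. In particular, the relaxation is exact, and every optimal solution has a moment matrix of rank one.
\end{theorem}

The next lemma accounts for the role of $d$. It is a standard application of the Koszul complex \cite{Eis95}; regular sequences are used for a similar purpose in \cite{HQ21}.

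\begin{lemma}
\label{le:koszul}
Let $\theta$ be simple, $2d>m$ and $2N\ge n-1$. If $L$ satisfies the equality constraints of \eqref{eq:relax}, then its restriction to $\Pc_{2d,2N}$ is a unique complex linear combination of the evaluations at the points of $Z$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:koszul}]
On $\mathbb P^1\times\mathbb P^{n+m-1}$, the $e_i$ and the $w_ju_j$ are $n$ forms of bidegree $(1,1)$ and $m$ forms of bidegree $(0,2)$. They have no common zero at $\lambda=\infty$, since there $x=0$ and so $w=F_JCx=0$. Near a point of $Z$ they generate the same ideal as \eqref{eq:pattern}, and the eigenvalue is simple. Their zero scheme is thus the reduced finite set $Z$, and their Koszul complex resolves $\mathcal O_Z$.

After twisting by $\mathcal O(2N,2d)$, the terms of this complex are sums of line bundles
\[
\mathcal O(2N-i,\ 2d-i-2j),\qquad 0\le i\le n,\quad 0\le j\le m.
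\]
We have $2N-i\ge-1$ and $2d-i-2j\ge-(n+m-1)$. By the K\"unneth formula these bundles have no higher cohomology, so the complex remains exact on global sections. This means that evaluation of $\Pc_{2d,2N}\otimes\C$ on $Z$ is surjective, and that its kernel is spanned by the spaces $e_i\Pc_{2d-1,2N-1}$ and $w_ju_j\Pc_{2d-2,2N}$. The functional $L$ vanishes on these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
From $\nu(n,m)=n\sum_{j=1}^{m-1}\frac1j\binom{m-1}{j-1}$ we get
\begin{equation}
\label{eq:mono}
\nu(n,m)\ge\nu(n,m-1)+n\ge n.
\end{equation}
So Lemma~\ref{le:koszul} applies. Scale the points so that $\xi^T\xi=1$, compatibly with complex conjugation. Write $L(f)=\sum_{P\in Z}c_Pf(P)$ for $f\in\Pc_{2d,2N}$. By uniqueness, $c_{\bar P}=\overline{c_P}$.

We say that $g\in G$ \emph{isolates} $P$ if $g(P)\ne0$ and some $v\in V_N\otimes\C$ is nonzero at $P$ and zero at all the other points where $g\ne0$. In that case, apply the constraint for $g$ to the real parts of the multiples of $v$. If $P$ is real, we obtain $c_Pg(P)\ge0$. If $P$ is not real, we obtain $\operatorname{Re}(c_Pg(P)z^2)\ge0$ for all $z\in\C$, so that $c_P=0$.

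Let $P\in Z^+$, and let $i$ belong to its pattern. Let $y$ be any entry of $w$ or $u$ with $y(P)\ne0$. The product $w_iy$ vanishes at the points with empty pattern, so it isolates $P$ by Proposition~\ref{pr:interp}(ii). Take first $y=w_i$ and then the other choices of $y$. We find that either $c_P=0$, or $c_P>0$ and $P$ is real and consistent.

Next let $Q$ have empty pattern. The points where $u_1\ne0$ are those of the system obtained by deleting the first ReLU, which is again generic. Proposition~\ref{pr:interp}(ii) for that system gives a polynomial that is nonzero at $Q$ and zero at all its points with nonempty pattern. Multiply it by $\prod(\lambda-\lambda')$, where $\lambda'$ runs over the other $n-1$ eigenvalues of $A$. By \eqref{eq:mono}, the degree of the product in $\lambda$ is at most
\[
\nu(n,m-1)+\frac{m-2}{2}+n-1<N.
\]
So $u_1^2$ isolates $Q$. Hence either $c_Q=0$, or $c_Q>0$ and $Q$ is real.

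Thus the $c_P$ define a nonnegative measure on the real points. Let $P$ be a real point with $\lambda<0$. By Proposition~\ref{pr:interp}(ii), there is a real $v\in V_{N-1}$ that is nonzero at $P$ and zero on $Z^+\setminus\{P\}$. Since $A$ is Hurwitz, every term of the sum $L(\|\xi\|^{2d-2}\lambda v^2)\ge0$ is nonpositive. Hence $c_P=0$. This removes in particular all the points with empty pattern, so the measure is supported on $S$. Its mass is $L(\|\xi\|^{2d})=1$.

Exactness follows. Since the eigenvalues are distinct, an optimal measure is supported on a single point up to sign, and its moment matrix has rank one.
\end{proof}

The same argument gives rank one for any objective in $\Pc_{2,2N}$ whose minimizer on $S$ is unique up to sign. So the conclusion of the conjecture at the end of \cite[Section~5.3]{MEN24} holds for almost every admissible system with $m\ge2$. Our generic set may be smaller than the one in that conjecture.

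Theorems~\ref{th:lower} and~\ref{th:upper} together give the following.

\begin{corollary}
\label{co:sharp}
Let $N^*(n,m)$ be the least $N$ such that, for almost every admissible system, \eqref{eq:relax} is exact for some $d$. If $n\ge2$ is even and $m\ge2$, then
\[
\frac{n(2^m-2)}m\ <\ N^*(n,m)\ \le\ \frac{n(2^m-2)}m+\frac{m+1}2 .
\]
\end{corollary}

For instance, $N^*(n,2)=n+1$ for even $n$. For the dimensions of the examples in \cite{MEN24}, we get $13\le N^*(2,5)\le15$. With twenty ReLUs, we already have $N^*(2,20)>10^5$.

\section{Lower bounds for stable systems and for the degree}
\label{sec:knap}

The measure in Section~\ref{sec:lower} sits on true invariant rays, one of which decays. In this section we construct feasible solutions that do not come from rays at all.

\subsection{Preliminaries on the knapsack functional}

For $\beta\in\{0,1\}^\ell$, put $\sigma:=\beta_1+\dots+\beta_\ell$. For real $r$, Grigoriev's functional \cite{Gri01} on the functions of $\beta$ is defined by
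\[
E_r\Big[\prod_{i\in I}\beta_i\Big]:=\prod_{t=0}^{|I|-1}\frac{r-t}{\ell-t}\qquad(I\subseteq[\ell]).
\]
It is integration against a signed measure on the cube. A \emph{face} will mean a subset of the cube obtained by fixing at most two coordinates. We need only the following elementary case of Grigoriev's result.

\begin{lemma}
\label{le:knap}
Let $\ell\ge5$ and $2<r<3$.
\begin{itemize}
\item[(i)] $E_r[(\sigma-r)f]=0$ for every polynomial $f$ of degree at most $\ell-1$.
\item[(ii)] If $\chi$ is the indicator of a face and $v$ is affine, then $E_r[\chi v^2]\ge0$. Equality holds only if $v$ is a multiple of $\sigma-r$ on that face.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{le:knap}]
For $f=\prod_{i\in I}\beta_i$ with $|I|=k<\ell$, we have $E_r[\sigma f]=(k+(r-k))E_r[f]$. This proves (i).

Let $E'$ denote the functionals on the cube of dimension $\ell-1$. One checks on monomials that
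\[
E_r[\beta_1f]=\frac r\ell\,E'_{r-1}[f|_{\beta_1=1}],\qquad E_r[(1-\beta_1)f]=\frac{\ell-r}\ell\,E'_r[f|_{\beta_1=0}].
\]
This reduces (ii) to the case $\chi=1$, with new parameters $\ell'\ge3$ and $0<r'<\ell'$. By (i), which holds for all parameters, we may add a multiple of $\sigma-r'$ to $v$ and so assume that $v$ is linear. The matrix of second moments has the positive eigenvalues $r'^2/\ell'$ and $r'(\ell'-r')/(\ell'(\ell'-1))$, which completes the proof.
\end{proof}

\subsection{Stable systems with feasible relaxations}

\begin{theorem}
\label{th:stable}
Let $n\ge7$ and $m\ge27$. There is a nonempty open set of admissible, globally exponentially stable systems on which \eqref{eq:relax} is feasible for all $d\ge2$ and $1\le N\le n2^{m-25}/m$.
\end{theorem}

The idea is to switch off the system of Lemma~\ref{le:tent} unless five numbers close to $\pm1$ nearly sum to zero. This never happens, but the relaxation cannot tell.

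\begin{proof}[Proof of Theorem~\ref{th:stable}]
It suffices to treat $N=\lfloor n2^{m-25}/m\rfloor$. Let $n_c$ be the even number among $n-5$ and $n-6$, and let $k:=m-20$. We claim that
\begin{equation}
\label{eq:room}
N+3<\nu(n_c,k')-\frac{k'-1}2\qquad\text{for } k'\in\{k-2,k-1,k\}.
\end{equation}
By \eqref{eq:mono}, it is enough to take $k'=m-22\ge5$. Since $n\le4n_c$, we have $N\le n_c2^{k'-1}/k'$. Since $n_c\ge2$, this gives $\nu(n_c,k')-N\ge(2^{k'}-4)/k'>(k'+5)/2$, as claimed.

\medskip\noindent\emph{Step 1: the system.}
The \emph{core} is the system $(A_c,B_c,C_c,D_c)$ of Lemma~\ref{le:tent}, with state $x_c\in\R^{n_c}$, outputs $w^c\in\R^k$ and linear forms $a,b$. We add states $q_1,\dots,q_5$, and a state $q_6$ if $n_c=n-6$. Let $K,K'>0$ and $K_i:=iK$. The $m$ ReLUs are the following.
\begin{itemize}
\item Five \emph{bits} have inputs $q_1,\dots,q_5$ and outputs $w_i^b$. Put $y_i:=2w_i^b-q_i$.
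\item Ten \emph{guards} have inputs $-f$, where $f$ runs over the forms
\begin{equation}
\label{eq:guards}
y_i-\tfrac{24}{25}a\ \ (i\in[5]),\qquad \tfrac{26}5a-\sum_{i=1}^5y_i,\qquad \tfrac12a\pm\sum_{i=1}^5q_i,\qquad a\pm b.
\end{equation}
Let $\Gamma$ be the sum of their outputs.
\item Five \emph{gates} have inputs $y_i-K'\Gamma$ and outputs $w_i^g$.
\item The $k$ core ReLUs have inputs $C_cx_c+D_cw^c-K'\Gamma\one$.
\end{itemize}
The dynamics are
\[
\dot x_c=A_cx_c+B_cw^c,\qquad \dot q_i=-q_i+K_i(w_i^g-a)\ \ (i\in[5]),\qquad \dot q_6=-q_6-K_6(q_6+a).
\]
The matrix $A$ is block triangular and Hurwitz. The matrix $D$ is strictly triangular, and we rescale so that $\|D\|<1$.

\medskip\noindent\emph{Step 2: stability.}
When the ReLU equations hold, we have $y_i=|q_i|$, and $\Gamma=0$ only if all the forms \eqref{eq:guards} are nonnegative. Suppose that they are. Then $a\ge0$, and $a=0$ forces $b=q_1=\dots=q_5=0$. If $a>0$, scale so that $a=1$. The five numbers $|q_i|-\frac{24}{25}$ are then nonnegative and have sum at most $\frac25$. As five is odd, $|q_1+\dots+q_5|\ge\frac{24}{25}-\frac25>\frac12$, a contradiction.

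By homogeneity, $\Gamma\ge c\|(a,b,q_1,\dots,q_5)\|$ for some $c>0$. For large $K'$, all gates and all core ReLUs therefore have output zero at every state. We fix such a $K'$. The closed loop is then $\dot x=Ax$. The closed-loop vector field is positively homogeneous in $x$ and jointly continuous in $(\theta,x)$. So a quadratic Lyapunov function for $A$ proves global exponential stability of all nearby systems.

\medskip\noindent\emph{Step 3: a signed measure.}
Let $P$ be a point of the core with nonempty pattern, scaled so that $a=1$, and let $\beta\in\{0,1\}^5$. Extend the pattern of $P$ by turning the guards off, the gates on, and bit $i$ on exactly when $\beta_i=1$. Take $K>\lambda+1$ for all core eigenvalues $\lambda$. Then $P$ extends to a real point $(P,\beta)$ of the whole system, with $\Gamma=0$ and
\begin{equation}
\label{eq:q}
q_i=\frac{K_ia}{\mu_i-\lambda},\qquad \mu_i:=(2\beta_i-1)K_i-1,
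\end{equation}
where $\beta_6:=0$. The matrix of this pattern is block triangular, and $\lambda$ is a simple eigenvalue of it. For fixed $P$, all the coordinates of $(P,\beta)$ are affine in $\beta$.

Let $Y$ be the set of these points, and let $G':=G\cup\{\|\xi\|^2,\lambda\|\xi\|^2\}$. For $g\in G$, let $Y_g$ be the set of points of $Y$ whose pattern equations \eqref{eq:pattern} set no factor of $g$ to zero. For the other two elements of $G'$, let $Y_g:=Y$. Each nonempty $Y_g$ is obtained by prescribing the status, on or off, of at most two of the bits and core ReLUs. With $E:=E_{12/5}+E_{13/5}$, define
\[
Q_g(v):=\sum_PE\big[(gv^2)(P,\cdot)\big]\qquad(v\in V_N,\ g\in G').
\]
This form depends only on the values of $v$ on $Y_g$. We claim that, for large $K$,
\begin{equation}
\label{eq:pos}
Q_g(v)>0\quad\text{unless $v$ vanishes on $Y_g$.}
\end{equation}

Fix $P$ such that $\{\beta:(P,\beta)\in Y_g\}$ is nonempty, and let $\chi$ be the indicator of this face. The functions $\sigma-\frac{12}5$ and $\sigma-\frac{13}5$ are not proportional on it. By Lemma~\ref{le:knap}(ii), every combination of $E_{12/5}[\chi v^2]$ and $E_{13/5}[\chi v^2]$ with positive coefficients is positive definite on the affine functions on the face.

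Suppose that $g\in G$. The variables $w_i,u_i$ of a bit are positive multiples of $\beta_i$ and $1-\beta_i$. A nonzero variable of a core ReLU is a positive constant. So $g(P,\cdot)$ is a positive multiple of $\chi$, possibly multiplied by some $y_i$ or some forms \eqref{eq:guards}, with total degree at most two. As $K\to\infty$, these extra factors tend to
\[
1,\qquad \tfrac1{25},\qquad \tfrac15,\qquad \tfrac12\pm(2\sigma-5),\qquad 1\pm b.
\]
Under $E_r$ we may replace $\sigma$ by $r$, by Lemma~\ref{le:knap}(i). All these factors then become positive constants, because $|2r-5|=\frac15$. So $E[gv^2]$ is positive definite on the affine functions on the face in the limit, and hence for large $K$.

For the other two elements of $G'$, note that $\lambda>0$, and that $\|\xi\|^2$ is a positive constant plus a nonnegative combination of the $\beta_i$ and the $1-\beta_i$. Lemma~\ref{le:knap}(ii) applies again. This proves \eqref{eq:pos}, and we fix such a $K$.

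\medskip\noindent\emph{Step 4: a generic core.}
Prescribing the status of at most two core ReLUs and eliminating their outputs gives a \emph{reduced core}, with $n_c$ states and $k'\ge k-2$ ReLUs. Its data are rational functions of the core data. They take every possible value, as one sees by setting the eliminated columns of $B_c$ and $D_c$ to zero.

We perturb $(A_c,B_c,C_c,D_c)$ slightly, keeping the forms $a,b$ and everything else fixed, so that each reduced core has two generic properties. First, it satisfies Proposition~\ref{pr:interp}(i). Second, at each value $\lambda=\pm K_i-1$, its equation $e=0$ has a solution with $a\ne0$. Admissibility and stability survive a small perturbation. So does \eqref{eq:pos}, which came from finitely many positive definite forms.

Let $Y_g$ be nonempty, and call a bit or a core ReLU \emph{free} if its status is not prescribed on $Y_g$. On $Y_g$, the outputs of all the other ReLUs are linear functions of $x$ and of the free outputs. Hence every element of $V_N$ agrees on $Y_g$ with one of the form
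\begin{equation}
\label{eq:reduced}
v=v_c+\sum_i\alpha_iq_i+\sum_{\text{free bits }i}p_i(\lambda)w_i^b,
\end{equation}
where $v_c$ lies in the space $W_N$ of the reduced core, $\alpha_i\in\R$ and $\deg p_i\le N$. Let $\varrho_g$ be the dimension of the space of polynomials \eqref{eq:reduced}. We show that $v=0$ if $v$ vanishes on $Y_g$.

For a free bit $i$, compare $\beta_i=1$ with $\beta_i=0$. By \eqref{eq:q},
\[
(K_i+\lambda+1)p_i(\lambda)+2K_i\alpha_i=0 .
\]
This holds for at least $n_c(2^{k'}-1)>N+1$ values of $\lambda$, hence identically. So $\alpha_i=0$ and $p_i=0$.

At most three indices $i$ remain, and their numbers $\mu_i$ are distinct and constant on $Y_g$. The polynomial
\[
\Big(v_c+a\sum_i\frac{\alpha_iK_i}{\mu_i-\lambda}\Big)\prod_i(\mu_i-\lambda)
\]
lies in the space $V_{N+3}$ of the reduced core and vanishes on its set $Z^+$. By \eqref{eq:room} and Proposition~\ref{pr:interp}(i), it vanishes wherever $e=0$. Setting $\lambda=\mu_i$ gives $\alpha_i=0$. Then $v_c=0$, again by Proposition~\ref{pr:interp}(i).

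Together with \eqref{eq:pos}, this shows that $Q_g$ has $\varrho_g$ positive eigenvalues.

\medskip\noindent\emph{Step 5: an open set.}
Now perturb all the data slightly. The points of $Y$ stay real, keep their patterns and move continuously. Define $Q_g$ by the same formula. If $Y_g$ is empty, then $Q_g=0$. Otherwise $Q_g$ still has $\varrho_g$ positive eigenvalues. Its rank is at most $\varrho_g$, because the reduction to \eqref{eq:reduced} uses only the pattern equations. Hence every $Q_g$ is positive semidefinite.

For any $d\ge2$, put
\[
L(f):=\sum_PE\big[(f/\|\xi\|^{2d-4})(P,\cdot)\big].
\]
This functional annihilates the multiples of the $e_i$ and of the $w_ju_j$. The quadratic forms in \eqref{eq:relax} are the $Q_g$ or their restrictions. Finally, $L(\|\xi\|^{2d})=\sum_iQ_{\|\xi\|^2}(\xi_i)>0$. So a positive multiple of $L$ is feasible.
\end{proof}

\subsection{Sharpness of the condition on the degree}

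\begin{theorem}
\label{th:degree}
Let $n\ge m\ge5$. There is a nonempty open set of admissible systems on which $\frac17<\lmin<\infty$, while $\lambda_{d,N}=0$ for all $N\ge1$ and $2\le d\le m/2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:degree}]
Let $r:=\frac{12}5$, and consider the system with $m$ states
\[
A=-I,\qquad B=2I-\one\one^T/r,\qquad C=I,\qquad D=0.
\]
The eigenvalues of $A_J$ are among $-1$, $1$ and $1-|J|/r$. None is zero, and the least positive one is $\frac16$, attained for $|J|=2$. It is a simple eigenvalue of $A_J$. Its point is consistent, with $w_i=1$ for $i\in J$ and $u_i=\frac57$ for $i\notin J$.

We change the state to $(I+\kappa\one\one^T)x$, for a large $\kappa$ chosen below, and append $n-m$ uncoupled states $\dot x_i=-x_i$. All systems near the resulting one are admissible and satisfy $\frac17<\lmin<\infty$.

We look for a functional that factors through the substitution $\lambda=0$, $x=-A^{-1}Bw$. Such a functional has objective value $0$, and it satisfies the constraints involving $e$ and the multiplier $\lambda$. The substitution maps $V_N$ to the linear forms in $w$, so the remaining constraints do not depend on $N$.

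For the unperturbed system, the substitution gives $u_i=\sigma/r-w_i$, where $\sigma=\one^Tw$. It also gives $\|\xi\|^2/\kappa^2\to m(2-m/r)^2\sigma^2$ as $\kappa\to\infty$, and this limit is nonzero. On forms of degree $2d\le m$ in $w$, let $L_0$ be the functional $E_r$, with $\ell=m$ and $w=\beta$. On the cube, $w_iu_i=\beta_i(\sigma-r)/r$. By Lemma~\ref{le:knap}(i), $L_0$ annihilates the multiples of the $w_iu_i$.

Let $g\in G\cup\{\|\xi\|^2\}$ be different from the $w_iu_i$. By Lemma~\ref{le:knap}(i), the quadratic form $v\mapsto L_0(\|\xi\|^{2d-4}gv^2)$ tends to $E_r[\chi v^2]$ as $\kappa\to\infty$, after a positive normalization. Here $\chi=1$ for $g=\|\xi\|^2$. Otherwise $\chi$ is obtained from $g$ by $w_i\mapsto\beta_i$ and $u_i\mapsto1-\beta_i$. So $\chi$ is the indicator of a face with $j\le2$ fixed coordinates. By Lemma~\ref{le:knap}(ii), the limit is positive definite on the linear forms in the other $m-j$ coordinates. Fix $\kappa$ so large that each of these finitely many quadratic forms has $m-j$ positive eigenvalues.

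For all nearby systems, zero is not an eigenvalue of any $A_J$. So after the substitution, the $m$ quadrics $w_iu_i$ have no common zero in $\C^m\setminus\{0\}$. They form a regular sequence, and the part of degree $2d$ of their ideal has constant dimension \cite{Eis95}. Hence $L_0$ deforms continuously to a functional $L_\theta$ that annihilates this part.

The form $L_\theta(\|\xi\|^{2d-4}gv^2)$ still has $m-j$ positive eigenvalues. Its kernel contains $u_i$ if $w_i$ is a factor of $g$, and $w_i$ if $u_i$ is a factor of $g$. These $j$ linear forms are independent, again because no $A_J$ is singular. So the form is positive semidefinite. The case $g=\|\xi\|^2$ also gives $L_\theta(\|\xi\|^{2d})>0$. A positive multiple of $L_\theta$ is therefore feasible, with value $0$.
\end{proof}

\section{Conclusion}

For an even number of states and $m\ge2$ ReLUs, we have determined the order at which the complete hierarchy of \cite{MEN24} becomes exact for almost every system. It is $n(2^m-2)/m$, up to an additive term of at most $(m+1)/2$. For $n\ge7$ and $m\ge27$, an order of the same magnitude is needed to rule out rays on an open set of stable systems. The degree $\lfloor m/2\rfloor+1$ suffices generically, and it is necessary for $n\ge m\ge5$.

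Some questions remain open. For odd $n\ge3$, our lower and upper bounds on the order differ by a factor of about $n/(n-1)$, and we give no lower bound for $n=1$. The examples with exponential order use deep networks, and we do not know the worst-case order when $D=0$. Finally, we have not estimated the size of our open sets, so a much lower order may suffice for most systems.

\end{document}
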